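# Global Convergence of Infinite-Population Evolutionary Multitasking: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Solving several optimization tasks together exposes each of them to solutions bred for the others. Bali, Ong, Gupta, and Tan showed that, in an infinite-population model with truncation selection, this need not prevent global convergence. Given a positive initial density and near-optimal sets of positive measure, it suffices that the weight of a task in its own offspring mixture exceeds the selection ratio. In this paper, we prove their theorem at full strength from a single inequality for the population mass above a fixed fitness level. The proof needs neither monotonicity of the selection thresholds, nor a separate argument that their limit exists, nor Fatou's lemma. Within the same model, it gives an explicit bound on the number of generations, and it extends to fitness plateaus and to weights learned online. A two-task example shows that the condition on a constant weight cannot be relaxed in general.**

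***Index Terms*—Evolutionary multitasking, global convergence, mixture models, takeover time, truncation selection.**

## I. Introduction

Related optimization problems often have related solutions. Evolutionary multitasking exploits this by evolving one subpopulation per task in a common search space and letting genetic material pass between them. The multifactorial evolutionary algorithm (MFEA) [2] fixes the rate of this exchange in advance, whereas its successor MFEA-II [1] learns it during the search.

However, the tasks may turn out to be unrelated, or even in conflict. It is then natural to ask whether the exchange can keep a subpopulation away from its optimum forever. The main convergence theorem of Bali *et al.* [1, Th. 1] addresses this question for infinite populations. Suppose that the initial density is positive and continuous, and that every near-optimal set has positive measure. If a task draws a fraction $\alpha_k$ of its offspring from its own parents, and selection retains the best fraction $\theta<\alpha_k$, then its mean fitness tends to the global maximum.

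The proof in [1] follows the moving selection threshold. In this paper, we instead *fix a fitness level* and follow the mass above it. In any generation, either all survivors lie above that level or all offspring above it survive. The mass therefore either becomes one or grows by a factor of at least $\alpha_k/\theta$. Our contributions, both within the infinite-population model and under the positivity assumptions above, are as follows.

1) We turn this observation into a complete proof of [1, Th. 1] that is a few lines long and invokes no earlier result. Continuity of the initial density is not needed.
2) We apply the same argument to ties and to time-varying weights $\alpha_k(t)\ge\theta$. Convergence holds if $\sum_t(\alpha_k(t)-\theta)$ diverges, and fails on a two-task example otherwise. This also recovers the convergence of the idealized MFEA [1, Th. 2].

Section II reviews earlier work. Section III describes the model and proves the main theorem. Section IV treats plateaus, online weights, and the multifactorial algorithms. Section V presents the example, and Section VI concludes the paper.

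## II. Background and Related Work

Zhang and Mühlenbein [3] proved global convergence for infinite-population estimation of distribution algorithms with truncation selection, which corresponds to $\alpha_k=1$. Bali *et al.* adapted their argument to mixtures, and theirs is the only earlier proof of the multitask theorem that we know of. It proceeds in four steps.

1) The selection thresholds are shown to increase, by comparing integrals over successive generations.
2) The thresholds therefore have a limit, which is supposed to be suboptimal.
3) The density is shown to diverge pointwise above that limit.
4) Fatou's lemma then yields a contradiction.

The growth factor $\alpha_k/\theta$ that we use already appears in the third step [1, eq. (11)].

Following the proportion of good individuals is also a classical idea. It underlies the takeover times of Goldberg and Deb [4], their computation for $(\mu,\lambda)$ selection by Bäck [5], and the fitness distribution analysis of Blickle and Thiele [6]. Rastegar and Meybodi [7] count, in a similar spirit, the generations that a single-task estimation of distribution algorithm needs to converge. Multiplicative growth above a fitness level is likewise central to the methods of Lehre [8] and Corus *et al.* [9, condition (G2)]. These give runtime bounds for finite populations on finite spaces by drift analysis.

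We claim no novelty for this growth principle. Our contribution is to show that, when applied to an arbitrary fixed level, it replaces all four steps above.

## III. Mixture Models and Global Convergence

In this section, we state the model of [1] and then prove the theorem.

### A. Tasks in a Unified Search Space

Consider $K$ maximization tasks on $\boldsymbol X=[0,1]^D$. The $k$th task has a measurable objective $f_k:\boldsymbol X\to\mathbb R$ with maximum $f_k^*$. As in [1], we assume throughout that

$$H_k(c)=\{x\in\boldsymbol X: f_k(x)>c\}\ \text{ has positive measure for every } c<f_k^*. \tag{1}$$

In the infinite-population model, the parents of task $k$ at generation $t$ are described by a probability density $p^k(x,t)$. We say that task $k$ *converges globally* if

$$\lim_{t\to\infty}\int_{\boldsymbol X} f_k(x)\,p^k(x,t)\,dx=f_k^*. \tag{2}$$

### B. Knowledge Transfer and Selection

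The offspring of task $k$ have the density

$$q^k(x,t)=\alpha_k\,p^k(x,t)+\sum_{j\ne k}\alpha_{k,j}\,p^j(x,t), \tag{3}$$

where the coefficients are nonnegative and sum to one. Next, $(\mu,\lambda)$ selection retains the best fraction $\theta=\mu/\lambda\in(0,1)$ of the offspring:

$$p^k(x,t+1)=\begin{cases}q^k(x,t)/\theta & \text{if } f_k(x)\ge\beta^k(t+1),\\ 0&\text{otherwise,}\end{cases} \tag{4}$$

where the threshold $\beta^k(t+1)$ satisfies

$$\int_{f_k(x)\ge\beta^k(t+1)}q^k(x,t)\,dx=\theta. \tag{5}$$

Since $\theta>0$, (5) implies $\beta^k(t+1)\le f_k^*$. The model of [1] presupposes that such thresholds exist. Section IV-A removes this requirement.

### C. Why Does Multitasking Converge?

*Theorem 1 (Bali et al. [1, Th. 1]):* In the model (1), (3)–(5), every task $k$ with $p^k(x,0)>0$ on $\boldsymbol X$ and $\alpha_k>\theta$ converges globally. Moreover, $\beta^k(t)\to f_k^*$.

*Proof:* Fix $c<f_k^*$, and put

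$$H=H_k(c),\qquad m(t)=\int_H p^k(x,t)\,dx,\qquad \rho=\alpha_k/\theta>1.$$

By (1) and positivity, $m(0)>0$. In each generation there are two cases.

1) If $\beta^k(t+1)>c$, then every survivor lies in $H$, so $m(t+1)=1$.
2) If $\beta^k(t+1)\le c$, then every offspring in $H$ survives, so (4) and (3) give $m(t+1)=\theta^{-1}\int_H q^k(x,t)\,dx\ge\rho\,m(t)$.

In either case,

$$m(t+1)\ge\min\{1,\ \rho\,m(t)\}. \tag{6}$$

Hence $m(t)=1$ as soon as $\rho^t m(0)\ge1$. For every such $t$, the mean fitness lies in $[c,f_k^*]$. So does $\beta^k(t+1)$, because the second case would give $m(t+1)\ge\rho>1$. Since $c<f_k^*$ was arbitrary, both tend to $f_k^*$. ■

Notice that the proof also bounds the convergence time. All the mass of task $k$ has fitness above $c$ whenever

$$t\ge\frac{\ln(1/m(0))}{\ln(\alpha_k/\theta)}. \tag{7}$$

The other tasks enter only through the nonnegativity of their terms in (3).

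## IV. Consequences for Multifactorial Evolution

The proof of the main theorem is now complete. In this section, we carry it over to two features of the algorithms and experiments in [1], namely, fitness plateaus and online learning. We retain the notation $H$ and $m(t)$ for a given task $k$ and level $c<f_k^*$.

### A. Plateaus and Time-Varying Transfer

When $f_k$ is constant on a set of positive measure, (5) may have no solution. This happens, for instance, when binary problems are encoded in $\boldsymbol X$. We therefore replace (4) and (5) by

$$p^k(x,t+1)=\frac{s^k(x,t)\,q^k(x,t)}{\theta},\qquad \int_{\boldsymbol X}s^k(x,t)\,q^k(x,t)\,dx=\theta. \tag{8}$$

Here, $s^k(x,t)\in[0,1]$ is a measurable survival probability. It equals $1$ where $f_k(x)>\beta^k(t+1)$ and $0$ where $f_k(x)<\beta^k(t+1)$. Ties may be broken in any way that satisfies (8), and (4) is the special case in which all of them survive.

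Such a rule always exists. Let $Q$ be the offspring distribution and $\beta=\sup\{b:Q(f_k\ge b)\ge\theta\}$. Then $Q(f_k>\beta)\le\theta\le Q(f_k\ge\beta)$, so a suitable constant value of $s^k$ on $\{f_k=\beta\}$ gives (8).

We also allow the coefficients in (3) to depend on $t$, possibly through the history of the search.

*Theorem 2:* In the model (1), (3), (8), suppose that $p^k(x,0)>0$ on $\boldsymbol X$ and that $\alpha_k(t)\ge\theta$ for all $t$. Then, for every $c<f_k^*$,

$$m(t)\ge\min\Big\{1,\ m(0)\prod_{u=0}^{t-1}\frac{\alpha_k(u)}{\theta}\Big\}. \tag{9}$$

If, in addition, $\sum_t(\alpha_k(t)-\theta)=\infty$, then task $k$ converges globally.

*Proof:* If $\beta^k(t+1)>c$, then $s^k$ vanishes outside $H$, so $m(t+1)=1$ and $\int_H q^k(x,t)\,dx\ge\theta$. Otherwise $s^k=1$ on $H$, so $m(t+1)=\theta^{-1}\int_H q^k(x,t)\,dx\le1$. Thus, whatever the mixture coefficients,

$$m(t+1)=\min\Big\{1,\ \frac1\theta\int_H q^k(x,t)\,dx\Big\}. \tag{10}$$

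The integral is at least $\alpha_k(t)\,m(t)$. Since $\alpha_k(t)/\theta\ge1$, (9) follows by induction.

The product in (9) is at least $1+\theta^{-1}\sum_{u<t}(\alpha_k(u)-\theta)$. If the series diverges, then $m(t)=1$ for all large $t$, and the mean fitness lies in $[c,f_k^*]$. As $c$ was arbitrary, (2) holds. ■

### B. How Fast Do the Idealized MFEA and MFEA-II Converge?

In both algorithms, each individual is assigned to one task, called its *skill factor*, and the $K$ subpopulations have equal size. Transfer is governed by symmetric random mating probabilities $\mathrm{rmp}_{j,k}(t)\in[0,1]$, $j\ne k$. These equal a single constant in the MFEA and are learned online in MFEA-II. For infinite populations, reproduction is modeled as follows.

1) Two parents are drawn independently, so their skill factors are independent and uniform.
2) Each parent yields one offspring, distributed according to the density of that parent's subpopulation. This is the *parent-centric* idealization of [1, Sec. IV], taken as exact.
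3) If the parents have distinct skill factors $j$ and $k$, then with probability $\mathrm{rmp}_{j,k}(t)$ each offspring is assigned to $j$ or $k$ by a fair coin. In all other cases, an offspring keeps the skill factor of its parent.

*Corollary 1:* Assume (1), positive initial densities, the above reproduction model, and selection (8) with $\theta\le1/2$. Then every task converges globally, for any sequence of symmetric mating probabilities. For every task $k$ and level $c<f_k^*$, we have $m(t)=1$ whenever

$$t\ge\frac{\ln(1/m(0))}{\ln(1+1/K)}. \tag{11}$$

*Proof:* An offspring originates from task $j$ and is assigned to task $k\ne j$ with probability $\mathrm{rmp}_{j,k}(t)/(2K^2)$. By symmetry, each task gains as much mass as it loses, and so receives a fraction $1/K$ of all offspring. Conditioning on assignment to task $k$ gives (3) with

$$\alpha_{k,j}(t)=\frac{\mathrm{rmp}_{j,k}(t)}{2K},\qquad \alpha_k(t)=1-\sum_{j\ne k}\alpha_{k,j}(t)\ge\frac{K+1}{2K}. \tag{12}$$

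Hence $\alpha_k(t)/\theta\ge1+1/K$, and Theorem 2 applies. ■

The coefficients in (12) are those of [1, Lemma 1 and eq. (23)], rederived here for completeness. For a constant mating probability, the convergence statement is [1, Th. 2].

## V. Pedagogical Case Study

To see that the conditions on the weights are needed, consider two conflicting tasks on $\boldsymbol X=[0,1]$:

$$f_1(x)=x,\qquad f_2(x)=1-x. \tag{13}$$

Both start from the uniform density. The second task receives no transfer, so $\alpha_2=1$. The first uses weights $\alpha_1(t)$ and $\alpha_{1,2}(t)=1-\alpha_1(t)$. Ties have measure zero, so (4) and (8) describe the same process.

*Theorem 3:* Let $\theta\in(0,1)$. If $\sum_t\max\{\alpha_1(t)-\theta,\,0\}<\infty$, then the first task of this example does not converge globally.

*Proof:* Let $S$ be the sum of the series. Since $y\le e^{y-1}$, every product $\prod_{u=1}^{t-1}(\alpha_1(u)/\theta)$ is at most $B=e^{S/\theta}$. Choose $c\in(\theta,1)$ so close to $1$ that $(1-c)B/\theta\le1/2$, and let $H=(c,1]$.

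The density $q^1(x,0)$ is uniform, so (10) gives $m(1)=(1-c)/\theta$. By induction, $p^2(x,t)$ is uniform on $[0,\theta^t]$, and therefore has no mass in $H$ for $t\ge1$. For these $t$, (10) gives $m(t+1)\le\alpha_1(t)\,m(t)/\theta$. Consequently,

$$m(t)\le\frac{(1-c)B}{\theta}\le\frac12\qquad\text{for all } t\ge1. \tag{14}$$

The mean fitness of the first task is thus at most $(1+c)/2<1=f_1^*$ for all $t\ge1$. ■

In particular, convergence fails for every constant $\alpha_1\le\theta$, so the strict inequality in Theorem 1 cannot be relaxed. It also fails for $\alpha_1(t)=\theta+(1-\theta)2^{-t}$. When the weights vary, it is therefore not enough that $\alpha_k(t)>\theta$ in every generation.

## VI. Conclusion

In this paper, we derived the global convergence theorem of Bali *et al.* from the single inequality (6). The same argument bounds the number of generations needed to pass any suboptimal fitness level, and it accommodates ties and online transfer weights.

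Like the original theorem, these results concern infinite populations whose offspring follow the mixture (3) exactly. A finite population may contain no point of $H$ at all, so (7) and (11) are not runtime bounds for practical implementations. Level-based methods [8], [9] are a natural starting point for obtaining such bounds.

## References

[1] K. K. Bali, Y.-S. Ong, A. Gupta, and P. S. Tan, "Multifactorial evolutionary algorithm with online transfer parameter estimation: MFEA-II," *IEEE Trans. Evol. Comput.*, vol. 24, no. 1, pp. 69–83, Feb. 2020.

[2] A. Gupta, Y.-S. Ong, and L. Feng, "Multifactorial evolution: Toward evolutionary multitasking," *IEEE Trans. Evol. Comput.*, vol. 20, no. 3, pp. 343–357, Jun. 2016.

[3] Q. Zhang and H. Mühlenbein, "On the convergence of a class of estimation of distribution algorithms," *IEEE Trans. Evol. Comput.*, vol. 8, no. 2, pp. 127–136, Apr. 2004.

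[4] D. E. Goldberg and K. Deb, "A comparative analysis of selection schemes used in genetic algorithms," in *Foundations of Genetic Algorithms*. San Mateo, CA, USA: Morgan Kaufmann, 1991, pp. 69–93.

[5] T. Bäck, "Selective pressure in evolutionary algorithms: A characterization of selection mechanisms," in *Proc. 1st IEEE Conf. Evol. Comput.*, 1994, pp. 57–62.

[6] T. Blickle and L. Thiele, "A comparison of selection schemes used in evolutionary algorithms," *Evol. Comput.*, vol. 4, no. 4, pp. 361–394, 1996.

[7] R. Rastegar and M. R. Meybodi, "A study on the global convergence time complexity of estimation of distribution algorithms," in *Rough Sets, Fuzzy Sets, Data Mining, and Granular Computing*. Berlin, Germany: Springer, 2005, pp. 441–450.

[8] P. K. Lehre, "Fitness-levels for non-elitist populations," in *Proc. Genet. Evol. Comput. Conf.*, 2011, pp. 2075–2082.

[9] D. Corus, D.-C. Dang, A. V. Eremeev, and P. K. Lehre, "Level-based analysis of genetic algorithms and other search processes," *IEEE Trans. Evol. Comput.*, vol. 22, no. 5, pp. 707–719, Oct. 2018.
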